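# Polylogarithmic Bounds on Approximate Pure Equilibria of Rumor Blocking with Few Agent Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rumor-oblivious game of Tong, Wu and Du, $k$ agents seed positive cascades against a rumor, and each agent maximizes its own spread. A pure Nash equilibrium may not exist. We ask whether there is always a pure outcome in which no agent can improve by more than a constant factor, and show that there is not. With only two distinct action spaces and one seed per agent, every pure outcome can leave some agent an improvement by a factor $\Omega((\log k)^{1/6})$, under any cascade priority. Conversely, suppose there are at most $t$ distinct action spaces and the positive cascades are prioritized uniformly at random. Then on every network some pure outcome limits improvements to a factor $O_t((\log k)^{2t})$ and has social utility within a factor $O_t(1)$ of the optimum. Under random priority, the best possible factor is therefore $(\log k)^{\Theta(1)}$ for every fixed $t\ge2$.

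## I. Introduction

A false story in an online social network is hard to retract once users have accepted it. A standard countermeasure is to seed truthful cascades that reach the users first. These cascades are usually started by independent agents, so the protection they give is the outcome of a game.

Tong, Wu and Du [1] study two such games in their peer-to-peer independent cascade (PIC) model. A *rumor-aware* agent is rewarded for the users it saves, and a *rumor-oblivious* agent for the users it reaches. In both games, every Nash equilibrium has at least half of the optimal social utility. The rumor-aware game always has a pure equilibrium. The rumor-oblivious game need not have one. This prevents the guarantee of [1] for approximately optimizing agents from carrying over, and they ask when pure equilibria exist.

The failure of exact equilibrium would matter little if the remaining incentives were always modest. Call a pure outcome an *$\alpha$-equilibrium* if no agent can multiply its utility by more than $\alpha$. There is a reason to expect a constant $\alpha$ to suffice. An agent that moves for a gain of factor $\alpha$ gives up only a $1/\alpha$ fraction of what it takes, so chains of reactions should die out. We show that many weak reactions can nevertheless add up, in every outcome, to an unbounded incentive.

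**Contribution.** We prove the following.

- Some games with two action spaces and single seeds have no $c(\log k)^{1/6}$-equilibrium, for an absolute constant $c>0$ and any cascade priority. The bound is in the number of agents; the networks are far larger than $k$.
- With at most $t$ action spaces and random priority, an $O_t((\log k)^{2t})$-equilibrium always exists. The proof does not give an efficient algorithm.
- When the number of action spaces is unrestricted, it is NP-hard to distinguish games with an exact pure equilibrium from games with no $\alpha$-equilibrium, for any constant $\alpha$.

**Organization.** Sec. II reviews earlier work and Sec. III gives the model. Sec. IV contains the two bounds, Sec. V discusses variants and complexity, and Sec. VI lists open problems. The lemmas are proved in the Appendix.

## II. Related Work

Rumor blocking by a competing cascade was studied by Budak *et al.* [2], building on the influence models of Kempe *et al.* [3]. Tong *et al.* [4] treat the optimization problem under general cascade priorities. For competing agents, Bharathi *et al.* [5] and Tong *et al.* [1] bound the inefficiency of equilibria through Vetta's valid utility systems [6].

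Exact pure equilibria can fail to exist in Voronoi games on graphs (Dürr and Thang [7]) and in competitive diffusion (Alon *et al.* [8]). Closest to our setting, Boppana *et al.* [9] give each player its own set of locations and prove nonexistence and NP-hardness for exact equilibria. Existence is known in several location games when the number of players is large relative to the instance [10], [11]. Bhaskar and Pyne [12] obtain nearly tight additive approximations on the line, and leave multiplicative bounds open there. We study the multiplicative question on general networks.

Our lower bound needs digraphs of large girth in which every small set has a common in-neighbor. Anbalagan *et al.* [13] proved that these exist, using a theorem of Haight, and applied them to well-supported equilibria of bimatrix games. We give a direct construction because we need a size bound. We also use a girth inequality of Aharoni *et al.* [14], the vertex-deletion identity from its proof, and Reed–Solomon codes [15]. The harmonic accumulation of incentives was suggested by the cup game of Dietz and Sleator [16]. Our upper bound uses the stable committees of Jiang *et al.* [17] and their idea of repeatedly covering the poorly served voters.

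## III. Model

### A. Influence Diffusion

A PIC network [1] is a directed graph with a probability on each edge. The rumor starts from a fixed seed set $a_r$, and agent $i$ starts a positive cascade from a seed set $a_i$. In each step, every active node picks uniformly an out-neighbor that it has not yet tried. The attempt succeeds with the probability of the edge. A node keeps the first cascade that reaches it.

Simultaneous arrivals, including those at a shared seed, are decided by a priority order that is common to all nodes and puts the rumor first. The order of the positive cascades is either *fixed*, as in [1], or *random*, meaning uniformly drawn after the seeds are chosen.

The diffusion can be sampled in advance [1]. A *realization* $g$ specifies the successful edges and the order in which each node tries its out-neighbors. A successful edge has length $p$ if it is the $p$-th edge tried by its tail. Let $\mathrm{dis}^g(a,v)$ be the resulting distance from the set $a$ to the node $v$.

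**Lemma 1.** *In a realization $g$, each reachable node is activated by the highest-priority cascade among those whose seed sets are nearest to it.*

### B. The Rumor-oblivious Game

Agent $i$ has a nonempty *action space* $\mathcal A_i$ of permitted seed sets. Agents with the same action space have the same *type*. A *full-action* is a tuple $A=(a_1,\dots,a_k)$ with $a_i\in\mathcal A_i$, and $A(i,a)$ is obtained by replacing $a_i$ with $a$.

The private utility $\sigma_i(A)$ is the expected number of nodes activated by cascade $i$. The social utility $\gamma(A)$ is the expected number of nodes not activated by the rumor.

**Definition 1 ($\alpha$-equilibrium).** A full-action $A$ is an $\alpha$-equilibrium if $\sigma_i(A(i,a))\le\alpha\,\sigma_i(A)$ for all $i$ and all $a\in\mathcal A_i$.

### C. Elections

Both bounds are proved in the following language.

**Definition 2 (Election).** An election has finitely many *candidates* and *voters*. Each voter has a positive weight $\mu(v)$ and a strictly ordered list of some of the candidates. Its *favorite* in a candidate set $S$ is the first member of $S$ on its list, if there is one.

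| Symbol | Definition |
|---|---|
| $\ell(c,S)$ | the *load* of $c\in S$: the weight of the voters whose favorite is $c$ |
| $W(c,S)$ | the voters who list $c$ strictly before every listed member of $S$ |
| $W(R,S)$ | the union of $W(c,S)$ over $c\in R$ |
| $e(c,S)$ | the *gain* of $c$, equal to $\mu(W(c,S))$ |

Adding candidates to $S$ increases no existing load and no gain. Deleting a member affects only the voters who form its load.

**Lemma 2.** *For every election with rational weights, there are integers $Q\ge z\ge1$ and an acyclic PIC network with the following properties. All edge probabilities are 1, and each candidate is a node. If each agent seeds one candidate and $S$ is the set of chosen candidates, then the cascade that wins $c\in S$ activates exactly $z+Q\,\ell(c,S)$ nodes.*

## IV. A Game-theoretical Analysis

### A. Main Results

**Theorem 1.** *There is a constant $c>0$ such that, for all sufficiently large $k$, some rumor-oblivious game with $k$ agents of two types has no $c(\log k)^{1/6}$-equilibrium. Every action is a single node, the network is acyclic, and all edge probabilities are 1. The statement holds under every fixed priority and under random priority.*

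**Theorem 2.** *For every $t$ there is a constant $K_t$ with the following property. Under random priority, every rumor-oblivious game with $k\ge2$ agents of at most $t$ types has a $K_t(\log_2k)^{2t}$-equilibrium $A$ satisfying $K_t\,\gamma(A)\ge\max_{A'}\gamma(A')$.*

### B. The Lower Bound

The two types are called *raiders* and *keepers*. Each raider action has a *label*. The label determines which keepers are driven from their posts, and their departure exposes a small group of voters. Each raider action also *targets* the voters exposed by some other labels. A deviating raider will be able to target all current labels, while the current raiders cannot target one another along short cycles.

**Parameters.** Fix an integer $b\ge2$, and put $h=4b^3$ and $N=3^h$. Let $\mathcal W$ be the set of nonempty words of length at most $2h$ over $\{1,\dots,N\}$, and let $\nu=|\mathcal W|\le2N^{2h}$. Choose a prime $q$ with $4N^2\nu\le q\le8N^2\nu$. There are $N$ raiders and any number $K\ge2bq^2$ of keepers.

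**Labels.** Let $X$ be the set of all functions $x:\mathcal W\to\mathbb F_q$. A *raid* is a tuple $s=(x_1,\dots,x_N)\in X^N$. Its *targets* are $x_1,\dots,x_N$. Its *label* $f(s)\in X$ is defined by
$$f(s)(aw)=x_a(wa)+1,$$
where $a$ is a letter and $w$ is a possibly empty word. Write $y\to x$ if some raid has label $y$ and target $x$.

**Lemma 3.** *The relation $\to$ has no closed walk of length between $1$ and $2h$.*

Let $H_n=1+\frac12+\dots+\frac1n$, and let $d(x)$ denote in-degree.

**Lemma 4.** *If a digraph on $n$ vertices has no directed cycle of length at most $2h$, then*
$$\sum_x\frac1{1+d(x)}\ge\min(h,H_n).$$

Call the points of $\mathbb F_q^2$ *cells*. Read the $\nu$ values of a label $x$ as the coefficients of a polynomial of degree less than $\nu$, and let $Y(x)\subseteq\mathbb F_q^2$ be its graph. Then
$$|Y(x)|=q,\qquad |Y(x)\cap Y(x')|<\nu\quad\text{for }x\ne x'.\tag{1}$$

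**The election.** A raider may choose any raid. A keeper may choose the *post* $p_\omega$ of any cell $\omega$, or one of $K$ *reserves*. There are three kinds of voters.

1. Each reserve has a voter of weight $b$ who lists only that reserve.
2. Each cell $\omega$ has a *bait* of weight $b^2$. It lists the raids $s$ with $\omega\in Y(f(s))$ in a fixed order, and then $p_\omega$.
3. Each cell $\omega$ has one *ward* of weight $1/|X|!$ for every linear order $\pi$ of $X$. The ward lists $p_\omega$ first. It then lists the raids that have a target $x$ with $\omega\in Y(x)$, sorted by the position of their labels in $\pi$. Raids with equal labels are put in a fixed order.

The wards of one cell have total weight 1.

**Lemma 5.** *Let the agents choose arbitrarily, and let $S$ be the set of chosen candidates. Divide each load in any way among the agents who chose that candidate, and let $u_i\ge0$ be the share of agent $i$. Then some agent $i$ has a permitted candidate $c\notin S$ with $e(c,S)\ge b\max(u_i,1)$.*

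*Proof of Theorem 1.* Apply Lemma 2 to this election, and consider any full-action. Divide each load according to the probabilities with which the agents win the seed node. Then $\sigma_i\le z+Qu_i\le Q(1+u_i)$. By moving to the unoccupied candidate $c$, the agent from Lemma 5 obtains at least
$$z+Qb\max(u_i,1)>\tfrac b2\,\sigma_i .$$
Hence there is no $(b/2)$-equilibrium.

The construction works for every $k\ge N+2bq^2$, and $\log(N+2bq^2)=O(h^2)=O(b^6)$. For large $k$ we may therefore take $b=\Omega((\log k)^{1/6})$. ∎

### C. The Upper Bound

Fix a game with random priority in which type $j$ has $k_j$ agents. We first turn it into an election.

The candidate set $\mathcal C_j$ of type $j$ consists of $k_j+1$ copies of each of its actions, and the sets $\mathcal C_j$ are disjoint. A voter is a triple $(g,v,\pi)$, where $g$ is a realization of positive probability, $v$ is a node, and $\pi$ is a linear order of all candidates. Its weight is $\Pr[g]$ divided by the number of orders. It lists the candidates strictly nearer to $v$ than the rumor, sorted by distance and then by $\pi$.

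Represent a full-action by giving the agents distinct copies of their actions. By Lemma 1, utilities then equal loads. Equivalently, each pair $(g,v)$ is shared equally by the nearest chosen candidates, provided they beat the rumor.

We use three lemmas. The first is a form of the theorem of [17].

**Lemma 6 (Covering).** *For every voter set $D$, type $j$ and real $x>0$, there is $P\subseteq\mathcal C_j$ with $|P|\le x$ such that $\mu(D\cap W(c,P))\le64\mu(D)/x$ for all $c\in\mathcal C_j$.*

The second finds a group of types that can coexist while leaving little for the remaining types. Put
$$M_j(S)=\max\{\mu(W(R,S)):R\subseteq\mathcal C_j,\ |R|\le k_j\}.$$

**Lemma 7 (Separation).** *There is $c_t\in(0,1]$ with the following property. Let $U$ be a nonempty set of types with no members in $S$, and suppose $M=\max_{j\in U}M_j(S)>0$. Then there are a nonempty $J\subseteq U$, a number $m\in[c_tM,M]$, and sets $R_j\subseteq\mathcal C_j$ for $j\in J$, such that $S^+=S\cup\bigcup_{j\in J}R_j$ satisfies:*

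1. *For $j\in J$, we have $|R_j|\le k_j-\lfloor k_j/4\rfloor$, the total load of $R_j$ is at least $m$, and every gain of type $j$ is at most $257M/k_j$.*
2. *For $j\in U\setminus J$, we have $M_j(S^+)\le m/(32t)$.*

The third removes members of small load without disturbing many voters. Put $L=\lceil\log_2k\rceil$, and let $j(c)$ be the type of $c$.

**Lemma 8 (Repair).** *Let $I$ be a set of types containing the types of all members of $S$, and let $0<\theta\le1/(1600tL^2)$. For $j\in I$, suppose that all gains of type $j$ are at most $E_j$, and that $0<\lambda_j\le\theta E_j$. Put*
$$\Delta=\sum_{c\in S}\max\bigl(0,\ \lambda_{j(c)}-\theta\,\ell(c,S)\bigr).$$
*Then members can be deleted, and at most $512L^2\Delta/E_j$ candidates of each type $j\in I$ added, so that:*

1. *every load of type $j\in I$ is at least $\lambda_j$;*
2. *every gain of type $j\in I$ is at most $2E_j+4\Delta/k$;*
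3. *the voters whose favorite changes have weight at most $1100tL^2\Delta$.*

*Proof of Theorem 2.* Put $\theta=c_t/(10^5t^3L^2)$. Start with $S=\emptyset$ and all types *unsettled*. While some unsettled type has $M_j(S)>0$, perform the following stage.

1. Apply Lemma 7 to the unsettled types, obtaining $M$, $m$ and $J$, and replace $S$ by $S^+$. Settle each $j\in J$, with $E_j=257M/k_j$ and $\lambda_j=M/k_j$.
2. Multiply $\lambda_j$ by $\theta$ for every settled type, and apply Lemma 8 to the settled types.
3. Triple $E_j$ for every settled type.

There are at most $t$ stages.

*Invariant.* We claim that $M$ decreases from stage to stage, and that after each stage every settled type has loads at least $\lambda_j$ and gains at most $E_j$.

Assume this for the earlier stages, so that $E_j\ge M/k_j$ for all settled types. Step 1 takes weight at most $tM$ from the old members. They therefore contribute at most $\theta tM$ to $\Delta$ in step 2. Each new type contributes at most $\theta M$. Thus $\Delta\le2t\theta M$, and Lemma 8 gives:

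- loads at least $\lambda_j$ and gains at most $2E_j+M/k\le3E_j$;
- at most $k_j/(4t)$ additions of type $j$;
- a change of favorite on weight at most $2200t^2L^2\theta M\le m/(32t)$.

By the last bound and part 2 of Lemma 7, the next value of $M$ is at most $m/(16t)\le M/16$. This proves the claim.

*The final set.* Consider a type $j$ settled in a stage with parameters $M$ and $m$. It receives at most $\lfloor k_j/4\rfloor$ additions in all, so it ends with at most $k_j$ members.

A later stage with parameter $M'$ changes favorites on weight at most $2tM'$. The total load of type $j$ therefore falls by at most
$$\frac m{32t}+2t\cdot\frac m{16t}\cdot\frac{16}{15}<\frac m2,$$
and it ends at no less than $c_tM/2$. The final parameters satisfy
$$E_j\le257\cdot3^tM/k_j,\qquad\lambda_j\ge\theta^tM/k_j.\tag{2}$$

Every member has an unused copy. The gain of that copy is at least half the member's load, because a share $1/n$ becomes $1/(n+1)$. So all loads of type $j$ are at most $2E_j$. It follows that type $j$ has at least $k_j/B$ members, where $B=\lceil1028\cdot3^t/c_t\rceil$.

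*The full-action.* Distribute the agents of each settled type over its members, with between 1 and $B$ agents playing each member's action. Agents of unsettled types play arbitrarily. Their gains are zero, so they never win or share a node.

At each pair $(g,v)$, the number of agents sharing it is at most $B$ times the number of members that shared it. Hence each agent of a settled type $j$ has utility at least $\lambda_j/B$.

Represent this full-action $A$ by a set of distinct copies containing $S$. An agent that switches to an unused copy $c$ wins only voters it already held and voters in $W(c,S)$. For an unsettled type this is zero. For a settled type, (2) bounds the improvement factor by
$$1+BE_j/\lambda_j\le1+257B(3/\theta)^t=O_t\bigl((\log_2k)^{2t}\bigr).$$

*Social utility.* Let $\gamma_0$ be the expected number of nodes that the rumor cannot reach, and let $M^*=\max_jM_j(\emptyset)$. Every full-action $A'$ has
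$$\gamma(A')\le\gamma_0+\sum_i\sigma_i(A')\le\gamma_0+tM^*.$$
On the other hand, $\gamma(A)\ge\gamma_0$. If $M^*>0$, a type settled in the first stage also gives $\gamma(A)\ge c_tM^*/2$. Thus $\gamma(A')\le(1+2t/c_t)\gamma(A)$. ∎

## V. Discussions on Diffusion Rules and Complexity

Tong *et al.* [1] show that monotonicity can fail when priorities vary between nodes, or when users skip neighbors that are already active. The instability in Theorem 1 does not depend on these choices.

**Fact 1.** *Theorem 1 also holds with node-dependent priorities, when users try only inactive neighbors, and when users contact all neighbors at once.*

*Proof.* In the network of Lemma 2, the out-neighbors of a seed can be reached only from that seed, and nodes that cannot be seeds have out-degree at most 1. Under each rule, the arrival times stay in the disjoint intervals used in the proof of that lemma. Priority matters only at a shared seed, and Lemma 5 allows any division there. ∎

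**Fact 2.** *For every constant $\alpha\ge1$, it is NP-hard to distinguish games with an exact pure equilibrium from games with no $\alpha$-equilibrium. This holds for single seeds, any priority, and an unrestricted number of types.*

*Proof.* We reduce from three-dimensional matching on sets $Z_1,Z_2,Z_3$ of equal size, where every element lies in some triple. Fix $b\ge2\alpha$, so that the election of Sec. IV-B has constant size. Take one copy of it, with its agents, for each element of $Z_2\cup Z_3$.

For each element of $Z_1$, add an agent whose candidates are the triples containing it. A triple is listed by all voters of its two copies, ahead of their original candidates. The construction in Lemma 2 gives a network of polynomial size.

Suppose a perfect matching exists. Let the new agents play it, and let the other agents choose distinct candidates. Each new agent has its largest possible utility. Every other agent has utility $z$ and cannot obtain more. This is an exact equilibrium.

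If there is no perfect matching, every full-action leaves some copy untouched by the chosen triples. In that copy, some agent improves by a factor greater than $b/2$, as in Theorem 1. ∎

## VI. Conclusion and Future Work

Rumor-aware agents always have an exact pure equilibrium [1], whereas two types of rumor-oblivious agents may have no pure outcome that is stable within a given constant factor. For any fixed number $t\ge2$ of types and random priority, the necessary factor is polylogarithmic in the number of agents.

Our exponents do not match: for two types they are $1/6$ and $4$. We also do not know whether a constant factor suffices for a single type. Finally, Theorem 2 does not give a polylogarithmic bound for fixed priority or for an unbounded number of types.

## Appendix: Proofs

### A. Proof of Lemma 1

A node $v$ becomes active at time $\tau(v)$, its distance from the union of all seed sets. We use induction on $\tau(v)$. The case $\tau(v)=0$ is the rule for shared seeds.

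Otherwise, call an in-neighbor $u$ *tight* if $\tau(u)$ plus the length of $(u,v)$ equals $\tau(v)$. The cascades nearest to $v$ are exactly those nearest to some tight $u$. By induction, each tight $u$ delivers the highest-priority cascade nearest to it. The node $v$ takes the highest of these. ∎

### B. Proof of Lemma 2

Let $P$ be the number of voters plus 2, and let $n$ be the number of candidates. Give every voter a *head* node. If candidate $c$ has position $p$ on a voter's list, join $c$ to that head by a new directed path of $pP$ edges. Join a new rumor seed to each head by a new path of $(n+1)P$ edges.

Attach one more dangling path to each candidate, so that every candidate has the same number $z$ of private nodes. Here the private nodes are the candidate and the non-head nodes of its paths. Choose an integer $Q\ge z$ making every $Q\mu(v)$ an integer. Extend the head of voter $v$ into a directed path of $Q\mu(v)$ nodes.

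Candidates and the rumor seed have in-degree 0 and out-degree less than $P$. All other nodes have out-degree at most 1. A cascade therefore crosses a path of $pP$ edges in a time belonging to $[pP,(p+1)P)$. So each head, with the path that follows it, goes to the cascade at the voter's favorite. If there is no favorite, it goes to the rumor. ∎

### C. Proof of Lemma 3

Suppose $y_0\to y_1\to\dots\to y_r=y_0$ with $1\le r\le2h$. Let $y_i$ be the $a_i$-th target of a raid with label $y_{i-1}$. Then $y_{i-1}(a_iw)=y_i(wa_i)+1$ for every word $w$ of length $r-1$. Rotating the word $a_1\cdots a_r$ one letter at a time gives
$$y_0(a_1\cdots a_r)=y_1(a_2\cdots a_ra_1)+1=\dots=y_r(a_1\cdots a_r)+r.$$
Hence $q$ divides $r$, which is impossible since $q>2h$. ∎

### D. Proof of Lemma 4

Write $\varphi(D)=\sum_x1/(1+d(x))$. After reversing arcs, Theorem 1.3 of [14] states that a digraph with all in-degrees positive has a directed cycle of length at most $2\varphi(D)$.

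We use induction on $n$, the case $n=0$ being trivial. If all in-degrees are positive, the cited theorem gives $\varphi(D)>h$.

Otherwise, note that a vertex with $d(x)\ge1$ has its term increased by $\frac1{d(x)}-\frac1{d(x)+1}$ when one of its in-neighbors is deleted. Therefore
$$\sum_y\bigl(\varphi(D)-\varphi(D-y)\bigr)=\varphi(D)-\sum_{x:\,d(x)\ge1}\frac1{d(x)+1}=|\{x:d(x)=0\}|\ge1.$$
So some $y$ satisfies
$$\varphi(D)\ge\varphi(D-y)+\tfrac1n\ge\min(h,H_{n-1})+\tfrac1n\ge\min(h,H_n).\qquad∎$$

### E. Proof of Lemma 5

Let $s_1,\dots,s_N$ be the chosen raids. Let $\Lambda$ be the set of their labels, and put $n=|\Lambda|$ and $Z=\bigcup_{x\in\Lambda}Y(x)$. The bait of a cell goes to a raid exactly when the cell lies in $Z$.

**Case 1: a keeper occupies $p_\omega$ for some $\omega\in Z$.** This keeper has lost the bait, so its share is at most 1. Some reserve is vacant and has gain $b$.

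**Case 2: $p_\omega$ is vacant for some $\omega\notin Z$.** This post has gain $b^2+1$, so it suffices to find a keeper with share at most $b$. Any keeper at a reserve will do. If there is none, then $K\ge2bq^2$ keepers share weight at most $(b^2+1)q^2\le2b^2q^2$, and one of them has at most $b$.

**Case 3: the occupied posts are exactly those outside $Z$.** The raiders hold only voters of cells in $Z$. Since $|Z|\le nq$, some raider $i$ has
$$u_i\le2b^2nq/N.\tag{3}$$

Consider the raid $s^*=(f(s_1),\dots,f(s_N))$. It targets every label in $\Lambda$. Lemma 3 excludes loops, so $f(s^*)\notin\Lambda$, and in particular $s^*\notin S$.

Define a digraph on $\Lambda$ with an arc from $y$ to $x$ when a chosen raid has label $y$ and target $x$. By Lemma 3, it has no directed cycle of length at most $2h$.

For $x\in\Lambda$, call a cell of $Y(x)$ *clean* if it lies in no $Y(x')$ where $x'\ne x$ is a label or target of a chosen raid. There are at most $2N^2$ such $x'$. By (1), at least $q-2N^2\nu\ge q/2$ cells of $Y(x)$ are clean. Different members of $\Lambda$ have disjoint sets of clean cells.

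Take a clean cell of $Y(x)$. Its post is vacant, and the chosen raids listed by its wards are exactly those that target $x$. These raids have $d(x)$ distinct labels, all different from $f(s^*)$. The label $f(s^*)$ precedes all of them in a fraction $1/(1+d(x))$ of the orders $\pi$. By Lemma 4,
$$e(s^*,S)\ge\frac q2\sum_{x\in\Lambda}\frac1{1+d(x)}\ge\frac q2\min(h,H_n).$$

This is at least $q/2\ge b$. Moreover, $\min(h,H_n)/n$ is nonincreasing in $n$, and $H_N>h$. Using (3),
$$e(s^*,S)\ge\frac{qnh}{2N}=\frac{2b^3nq}{N}\ge b\,u_i.\qquad∎$$

### F. Proof of Lemma 6

For complete rankings, Theorem 1 of [17] gives the following. For every integer $K\ge1$, there is a set $P$ of at most $K$ candidates such that each candidate is ranked above all of $P$ by at most a $32/K$ fraction of the voters. Rational weights are handled by duplicating voters. Real weights follow by taking limits, since there are finitely many sets $P$.

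If $x<1$, take $P=\emptyset$. Otherwise, restrict the lists of the voters in $D$ to $\mathcal C_j$, and append the unlisted candidates at the bottom. Apply the theorem with $K=\lfloor x\rfloor\ge x/2$. ∎

### G. Proof of Lemma 7

**Bounding the gains.** For $j\in U$, let $R$ attain $M_j(S)$, and put $D=W(R,S)$. Every $c\in\mathcal C_j$ has $\mu(W(c,S)\setminus D)\le M/k_j$. Otherwise we could improve $R$ by adding $c$ or, if $|R|=k_j$, by exchanging it for the member with the smallest exclusive contribution.

Lemma 6 with $x=k_j/4$ now gives a set $P_j$ such that all gains of type $j$ against $S\cup P_j$ are at most $257M/k_j$. Let $\mathcal F_j$ consist of the sets obtained by adding at most $\lceil k_j/2\rceil$ candidates of type $j$ to $P_j$. Each has size at most $k_j-\lfloor k_j/4\rfloor$.

**Good tuples.** Consider tuples $T\in\prod_{j\in U}\mathcal F_j$, each identified with the union of its components. Let $\ell_j(T)$ be the total load of type $j$ in $S\cup T$. Put
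$$\eta=\frac1{128t},\qquad\varepsilon_0=1,\qquad\varepsilon_{s+1}=\frac{(\eta\varepsilon_s)^3}{128t^4},\qquad c_t=\varepsilon_t.$$

There are at most $t$ values $\ell_j(T)$. So for each $T$ we can fix $s=s(T)\in\{0,\dots,t\}$ such that none lies in $[\varepsilon_{s+1}M,\varepsilon_sM)$. Call a type *heavy* if its load is at least $\varepsilon_sM$, and *light* otherwise. Call $T$ *good* if
$$\mu(W(R,S\cup T))\le\eta\varepsilon_sM\quad\text{for every light type }j\text{ and every }R\in\mathcal F_j.$$

A good tuple proves the lemma. Let $J$ be its heavy types, keep their components, and put $m=\varepsilon_sM$. Part 1 is immediate. For part 2, any $k_j$ candidates of type $j$ are covered by two sets of $\mathcal F_j$. Discarding the light components affects weight at most $t\varepsilon_{s+1}M\le\eta m$. So light types have $M_j(S^+)\le3\eta m\le m/(32t)$. Since this is less than $M$, the set $J$ is nonempty.

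**A good tuple exists.** For a voter $v$ and a set $R$, let $r_v(R)\ge0$ be the number of list positions by which adding $R$ to $S$ improves the favorite of $v$. Having no favorite counts as a final position.

Consider the symmetric two-player game in which a tuple $T$ played against $T'$ earns $\mu\{v:r_v(T)>r_v(T')\}$. It has a symmetric mixed equilibrium $p$ [18].

Take $T'$ in the support of $p$, and replace its component $j$ by some $R\in\mathcal F_j$. Against any $T''$, this loses weight at most $\ell_j(T')$. It newly wins every voter with $r_v(R)>r_v(T'')\ge r_v(T')$. The equilibrium condition gives
$$\mathbb E_{T''\sim p}\ \mu\{v:r_v(R)>r_v(T'')\ge r_v(T')\}\le\ell_j(T').\tag{4}$$

Suppose no tuple is good. Then for some pair $(j,s)$, the following event has probability at least $1/(2t^2)$ under $p$: we have $s(T)=s$, type $j$ is light, and some $R(T)\in\mathcal F_j$ satisfies
$$\mu\{v:r_v(R(T))>r_v(T)\}>\eta\varepsilon_sM.\tag{5}$$
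Draw $T,T',T''$ independently from $p$ conditioned on this event. Applying (4) with $R=R(T)$ yields
$$\mathbb E\ \mu\{v:r_v(R(T))>r_v(T)\ge r_v(T'')\ge r_v(T')\}<2t^2\varepsilon_{s+1}M.\tag{6}$$

Let $F_v(x)=\Pr[r_v(T')\le x]$ and $\delta=\eta\varepsilon_s/(4t)$. Call $v$ *low* in $T$ if $F_v(r_v(T))<\delta$. Each voter is low with probability at most $\delta$.

A voter can be low only if $\Pr[r_v(T')>0]>1/2$. Such voters have total weight at most $2tM$, because each tuple improves weight at most $tM$. So the expected weight of low voters is at most $2tM\delta=\eta\varepsilon_sM/2$.

By (5), voters of expected weight at least $\eta\varepsilon_sM/2$ are not low and have $r_v(R(T))>r_v(T)$. Given $T$, each of them satisfies $r_v(T)\ge r_v(T'')\ge r_v(T')$ with probability at least $F_v(r_v(T))^2/2\ge\delta^2/2$. The left side of (6) is therefore at least
$$\frac{\eta\varepsilon_sM\delta^2}{4}=\frac{(\eta\varepsilon_s)^3M}{64t^2}=2t^2\varepsilon_{s+1}M,$$
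a contradiction. ∎

### H. Proof of Lemma 8

For the current set $S$ and $0\le r\le L$, let $V_r$ be the least weight of a voter set $D$ such that
$$\mu(W(c,S)\setminus D)\le(1+r/L)E_j\quad\text{for all }j\in I\text{ and }c\in\mathcal C_j.$$
We always have $V_0\ge\dots\ge V_L$, and initially all are zero. Apply the following moves for as long as one is available.

- **Delete.** Remove a member $c$ whose load is less than $\lambda_{j(c)}$. Each $V_r$ rises by at most that load.
- **Cover.** If $V_{r+1}>V_r/2$ for some $r<L$, let $D$ attain $V_r$, and put $w=\mu(D)>0$. For each $j\in I$, add the set $P_j$ given by Lemma 6 with $x=64Lw/E_j$. Afterwards $V_{r+1}=0$, and no $V_{r'}$ has risen.

Consider any finite initial part of the process. Let $\rho$ be the sum of the loads of the deleted members, each measured at its deletion. Deletions raise $V_1+\dots+V_L$ by at most $L\rho$ in total, and each cover lowers it by more than $w/2$. Hence
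$$\sum_{\text{covers}}w\le2L\rho.\tag{7}$$

In one cover, $\sum_j|P_j|E_j\le64tLw$. Each added candidate of type $j$ attracts weight at most $2E_j$ outside $D$. The cover thus changes favorites on weight at most $w+128tLw\le129tLw$.

Now follow the sum that defines $\Delta$ as $S$ changes. Deleting a member of load $\ell<\lambda_j$ lowers it by at least $(1-\theta)\lambda_j\ge\ell/2$. A cover raises it by at most $64\theta tLw$ through the new members, and by at most $129\theta tLw$ through the old ones. The sum stays nonnegative, so (7) gives
$$\rho/2\le\Delta+386\,\theta tL^2\rho\le\Delta+\rho/4.$$
Thus $\rho\le4\Delta$ and $\sum w\le8L\Delta$.

Each $w$ is at least the smallest voter weight, so there are finitely many covers, and the process stops. It adds at most $512L^2\Delta/E_j$ candidates of type $j$. It changes favorites on weight at most $4\Delta+1032tL^2\Delta\le1100tL^2\Delta$.

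At the end no deletion is available, which gives part 1. No cover is available either, so $V_L\le2^{-L}V_0\le\rho/k\le4\Delta/k$. Every gain of type $j$ is at most $2E_j+V_L$, which gives part 2. ∎
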